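# Convergence Delay of Relaxed GMRES Is Controlled by Hidden Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraud, Gratton, and Langou [*SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728] proved that GMRES eventually reaches a prescribed backward error when the errors in its matrix-vector products grow like the inverse of the residual norm. They also observed that, with one exception, the convergence history is that of exact GMRES. We bound the distance between the residuals of the two unrestarted methods at every step, for every nonsingular matrix, right-hand side, and admissible sequence of errors, all other operations being exact. The bound has no explicit dependence on the dimension. It involves the growth of the Arnoldi polynomials only at the *hidden modes*, that is, at approximate eigenvalues with an approximate left eigenvector orthogonal to the right-hand side. It gives tolerances under which relaxation causes no delay in backward error. The required safety factor is polynomial when the field of values is narrow, when the matrix is a small perturbation of the identity plus a term of fixed rank and has no hidden outlier, and, with high probability, after a complex Gaussian perturbation of any matrix. For exactly hidden modes and in the absence of stagnation, the dependence on the growth is shown to be necessary. The bound extends to flexible GMRES.

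**Key words.** GMRES, relaxed GMRES, convergence delay, backward error, pseudospectra

**AMS subject classifications.** 65F10, 65F35, 65G99

## 1. Introduction

Suppose that a nonsingular linear system $Ax=b$ of order $n$ is solved by GMRES [14]. When the products by $A$ come from a fast multipole method or from inner iterations, their accuracy can be traded for time. Bouras and Frayssé [3] found experimentally that the error in a product may grow like the inverse of the current residual norm. Simoncini and Szyld [16] and van den Eshof and Sleijpen [18] explained why such a relaxation keeps the true residual close to the computed one. Giraud, Gratton, and Langou [8] turned this into a convergence proof for the backward errors

$$
\eta_b(x)=\frac{\|b-Ax\|}{\|b\|},\qquad \eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}.
$$

The proof in [8] rests on the termination of the method by step $n$ and gives no other information on the number of steps. Relaxation is useful, however, only if it does not increase that number appreciably. In the experiments of [8], the histories of relaxed and exact GMRES cannot be told apart, except for the Grcar matrix with $b=e_1$. We would like to know why they agree and what distinguishes the exception.

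Several results bear on this question. Inexact superlinear convergence is discussed in [17]. Pseudospectral perturbation bounds are developed in [15, 5], compact perturbations are treated in [2], and a field-of-values bound for flexible GMRES is proved in [10]. These bounds can be far above the actual history for the given $b$. A comparison with that history is obtained in [9] for inexact inner products, which do not change the Krylov subspaces. The sensitivity of the subspaces is studied to first order in [4], and forward stability of the Lanczos process is proved in [6] for regular spectral distributions. We shall see that the two histories can agree even when the Arnoldi basis is exponentially sensitive.

Our main result (Theorem 1) is the following. Let $r_j$ be the residuals of exact GMRES and $\tilde r_j$ the computed residuals of relaxed GMRES. Let the error in the $j$th product be at most $\sigma_{\min}(A)\delta/\|\tilde r_{j-1}\|$. Then, for every $0<\mu\le1$,

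$$
\|\tilde r_j-r_j\|\le C\,k^3\mu^{-3}\max\Big\{1,\ \max_{z\in\Lambda_\mu}\gamma_k(z)\Big\}\,\delta,\qquad j\le k. \tag{1.1}
$$

Here $C$ is an absolute constant, and $\Lambda_\mu$ is the set of $z$ such that $\|w^*(zI-A)\|\le\mu\|A\|$ for some unit vector $w$ *orthogonal to $b$*. The factor $\gamma_k(z)$ compares the growth of the Arnoldi recurrence at $z$ with the decrease of the residual, and $\gamma_k(0)\le 1$.

No assumption is made on normality, on the field of values, or on the convergence of exact GMRES. The set $\Lambda_\mu$ is contained in a pseudospectrum of $A$, but it can be much smaller and even empty. Outside this set, the size of the GMRES polynomials plays no role. Thus a large deviation requires a mode that is nearly absent from $b$ and at which the recurrence grows faster than the residual decreases. The constant and the exponents in (1.1) are not optimized. The bound separates polynomial from exponential amplification of the errors and is not meant to predict digits.

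Section 2.1 recalls the inexact Arnoldi relation. In section 2.2 we prove (1.1) and derive its consequences for $\eta_b$ and $\eta_{A,b}$. Section 2.3 gives three classes of problems with polynomial amplification, and section 2.4 gives lower bounds and returns to the Grcar matrix. Section 3 treats inexact preconditioning, and section 4 concludes.

All matrices are complex, $n\ge2$, $b\neq0$, and $x^\star=A^{-1}b$. The norm is the 2-norm. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, the smallest being $\sigma_{\min}$, and $\kappa(A)=\|A\|\|A^{-1}\|$. The field of values is $W(A)$. For a polynomial $p$, we write $p[z,A]$ for the divided difference $(p(z)-p(t))/(z-t)$ evaluated at $t=A$, so that

$$
(zI-A)\,p[z,A]b=p(z)b-p(A)b. \tag{1.2}
$$

GMRES is unrestarted, the initial guess is zero, and only the products are inexact.

## 2. Exact and relaxed GMRES compared

### 2.1. Background and earlier bounds

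The exact Arnoldi process produces orthonormal vectors $v_1=b/\|b\|,v_2,\dots$ and Hessenberg matrices with $AV_j=V_{j+1}\bar H_j$. It breaks down at a step $m\le n$, where we set $v_{m+1}=0$. We denote by $H_{i:j}$ the submatrix of $\bar H_m$ with rows and columns $i,\dots,j$. An empty matrix has determinant one.

The exact iterates are $x_j$, their residuals are $r_j=p_j(A)b$ with $p_j(0)=1$, and $\rho_j=\|r_j\|$. Let $t_1,\dots,t_m>0$ be the moduli of the diagonal entries of the triangular factor of $\bar H_m$, and let $c_j$ be the modulus of the cosine of the $j$th Givens rotation. The usual implementation of GMRES [14] gives

$$
\frac{\rho_j}{\rho_{j-1}}=\frac{h_{j+1,j}}{t_j}=\sqrt{1-c_j^2},\qquad |\det H_{1:j}|=c_j\,t_1\cdots t_j. \tag{2.1}
$$

Quantities from the inexact method carry a tilde. At step $j$, this method orthogonalizes $(A+E_j)\tilde v_j$ against $\tilde v_1,\dots,\tilde v_j$. Its first $j$ steps are those of exact GMRES for

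$$
\tilde A_j=A+\sum_{i=1}^jE_i\tilde v_i\tilde v_i^*;
$$

see [18, 8]. Hence the computed residual $\tilde r_j$ is the shortest vector $p(\tilde A_j)b$ with $\deg p\le j$ and $p(0)=1$. Its norm $\tilde\rho_j$ is nonincreasing. If $\deg p\le i\le j$, then $p(\tilde A_i)b=p(\tilde A_j)b$, and this vector lies in the span of $\tilde v_1,\dots,\tilde v_{i+1}$. After a breakdown we keep $\tilde r_j$ constant.

We consider any perturbations that satisfy, for some $\delta>0$,

$$
\|E_j\|\le\frac{\sigma_{\min}(A)}{\|\tilde r_{j-1}\|}\,\delta. \tag{2.2}
$$

The strategies of [8, Theorems 2 and 3] are of this form, with $\delta=\varepsilon_g\|b\|/n$ and $\delta=\varepsilon_g(\|A\|\|x^\star\|+\|b\|)/n$, respectively, where $\varepsilon_g$ is their tolerance on the residual gap.

We shall need one known estimate; see [16] and [8, section 2.1]. If $\tilde A_j$ is nonsingular, the iterate $\tilde x_j$ is well defined and $|\tilde v_i^*\tilde x_j|\le\tilde\rho_{i-1}/\sigma_{\min}(\tilde A_j)$. Therefore

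$$
\|(b-A\tilde x_j)-\tilde r_j\|\le\frac1{\sigma_{\min}(\tilde A_j)}\sum_{i=1}^j\|E_i\|\,\tilde\rho_{i-1}. \tag{2.3}
$$

To bound $\tilde r_j$ itself, the natural approach is to apply the exact polynomial $p_j$ to $\tilde A_j$. As in [15], this gives a bound proportional to $\|\tilde A_j-A\|$ times the maximum of $|p_j|$ on a pseudospectrum of $A$. There are two difficulties. The first factor is not small at the end of a relaxed run. The second can be exponentially large, because $p_j$ is very steep near an outlying eigenvalue that the process has located. The perturbed method simply moves the corresponding root, and the analysis has to do the same.

### 2.2. Theoretical results

Let the columns of $Q\in\mathbb C^{n\times(n-1)}$ be an orthonormal basis of $b^\perp$, and set

$$
\omega(z)=\sigma_{\min}\big(Q^*(zI-A)\big)=\min_{w\perp b,\ \|w\|=1}\|w^*(zI-A)\|,\qquad
\Lambda_\mu=\{z:\ \omega(z)\le\mu\|A\|\}.
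$$

We call the points of $\Lambda_\mu$ the *hidden modes at level $\mu$*. This set is a pseudospectrum of a rectangular pencil [20], and the minimum of $\omega$ is a form of the distance to uncontrollability [7]. The function $\omega$ is 1-Lipschitz, and $\omega(z)\ge\operatorname{dist}(z,W(A))\ge|z|-\|A\|$.

For $1\le k\le m$, we define the *growth factor* at $z$ by

$$
\gamma_k(z)=\sigma_{\min}(A)\max_{1\le i\le j\le k}\frac{|\det(zI-H_{i+1:j})|}{t_i\,t_{i+1}\cdots t_j}, \tag{2.4}
$$

and the *amplification factor* of the problem by

$$
\Gamma_k=k^3\inf_{0<\mu\le1}\frac{G_k(\mu)}{\mu^3},\qquad G_k(\mu)=\max\Big\{1,\ \max_{z\in\Lambda_\mu}\gamma_k(z)\Big\}. \tag{2.5}
$$

If $\Lambda_\mu$ is empty, then $G_k(\mu)=1$. The number $\Gamma_k$ depends only on $A$ and $b$ and does not change when they are scaled.

The first lemma shows where (2.4) comes from. Characteristic polynomials of trailing Hessenberg blocks are known to describe the propagation of errors in Krylov recurrences [21].

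**Lemma 1.** *Let $\varphi_0=1$ and $\varphi_j(z)=\det(zI-H_{1:j})/(t_1\cdots t_j)$. For $1\le j\le m$ we have*

$$
\varphi_j(A)b=\rho_jv_{j+1},\qquad|\varphi_j(0)|=c_j,\qquad p_j=(1-c_j^2)\,p_{j-1}+\overline{\varphi_j(0)}\,\varphi_j, \tag{2.6}
$$

$$
\varphi_j[z,A]b=\sum_{i=1}^j\frac{\det(zI-H_{i+1:j})}{t_i\cdots t_j}\,\rho_{i-1}v_i. \tag{2.7}
$$

*In particular, $p_j$ is a combination of $\varphi_0,\dots,\varphi_j$ with coefficients of modulus at most one.*

*Proof.* Let $q(z)=\det(zI-H_{1:j})$. The Arnoldi relation gives $q(A)v_1=h_{21}\cdots h_{j+1,j}v_{j+1}$, so the first two identities follow from (2.1). The polynomial on the right of the third equals one at the origin. Since $r_{j-1}\perp v_{j+1}$, its residual has squared norm $(1-c_j^2)^2\rho_{j-1}^2+c_j^2\rho_j^2=\rho_j^2$. It is therefore $p_j$.

The divided difference $q[z,\cdot]$ has degree $j-1$. By the Cayley–Hamilton theorem,

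$$
q[z,A]v_1=V_j\,q[z,H_{1:j}]e_1=V_j\operatorname{adj}(zI-H_{1:j})e_1.
$$

The $i$th entry of the first column of this adjugate is $h_{21}\cdots h_{i,i-1}\det(zI-H_{i+1:j})$. Together with (2.1), this gives (2.7). ∎

The next lemma bounds the growth factor independently of $b$ and $k$. Its last statement is in the spirit of Moret's bound [12].

**Lemma 2.** *The following hold for all $k\le m$.*

1. *$\gamma_k(0)\le1$.*
2. *If $|z-\theta|\le|\theta|$ for all $\theta\in W(A)$, then $\gamma_k(z)\le1$.*
3. *For every $z$, $\ \gamma_k(z)\le\prod_{l=1}^n\max\{1,\ \sigma_l(zI-A)\,\sigma_l(A^{-1})\}$.*

*Proof.* Fix $i\le j$ and put $N=j-i$. The first $i-1$ Givens rotations bring $\bar H_j$ to the form $\begin{pmatrix}T&*\\0&S\end{pmatrix}$, where $T$ is nonsingular of order $i-1$. They act only on the first $i$ rows, so $H_{i+1:j}$ is a submatrix of $S$. The singular values $s_1\le\dots\le s_{N+1}$ of $S$ have product $t_i\cdots t_j$.

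Every vector $y_2$ extends linearly to a vector $y=(y_1,y_2)$ that is annihilated by the first block row. Then $\|Sy_2\|=\|AV_jy\|$ and $\|y\|\ge\|y_2\|$. The minimax principle yields $s_l\ge1/\sigma_l(A^{-1})$, and hence

$$
\frac{\sigma_{\min}(A)}{t_i\cdots t_j}\le\frac1{s_2\cdots s_{N+1}}\le\prod_{l=1}^N\sigma_l(A^{-1}).
$$

Statement 1 follows from $|\det H_{i+1:j}|\le s_2\cdots s_{N+1}$. The eigenvalues of $H_{i+1:j}$ lie in $W(A)$. Under the assumption of statement 2 we thus have $|\det(zI-H_{i+1:j})|\le|\det H_{i+1:j}|$, and statement 1 applies. Finally, $zI-H_{i+1:j}$ is a compression of $zI-A$, so the modulus of its determinant is at most $\prod_{l\le N}\sigma_l(zI-A)$. This proves statement 3. ∎

We now come to the main tool. It adapts a polynomial to a perturbed matrix without raising its degree, at a cost that involves only the hidden modes and the origin. The proof first solves an equation with nonanalytic functions and then restores analyticity, as in Hörmander's approach to the corona problem [11]. The defect to be removed can be exponentially large, but it is almost parallel to the solution. It can therefore be absorbed in a scalar factor, as in the similarity principle for generalized analytic functions [19].

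We write $\bar\partial=\partial/\partial\bar z$ and use the following standard facts [1, Chapter 4]. Let $f$ be bounded, measurable, and zero for $|z|>3$, and let

$$
\mathcal Cf(z)=\frac1\pi\int\frac{f(\zeta)}{z-\zeta}\,d^2\zeta
$$

be its Cauchy transform with respect to area. Then $\mathcal Cf$ is continuous, belongs to $W^{1,2}_{\rm loc}$, is analytic for $|z|>3$, and satisfies

$$
\bar\partial\,\mathcal Cf=f,\qquad\|\mathcal Cf\|_\infty\le6\|f\|_\infty,\qquad\mathcal Cf(z)=\frac1{\pi z}\int f\,d^2\zeta+O(z^{-2})\quad(z\to\infty). \tag{2.8}
$$

**Lemma 3** (adaptation of a polynomial). *Let $\|A\|=\|b\|=1$, $0<\mu\le1$, and $\tilde A=A+E$ with $\|E\|\le10^{-3}\mu^2$. Given a polynomial $p$, set $v=p(A)b$, $d(z)=p[z,A]b$, and*

$$
\xi=\mu^{-1}\|E\|\|v\|+\max_{z\in\Lambda_\mu\cup\{0\}}\|Ed(z)\|.
$$

*There is a polynomial $\tilde p$ with $\deg\tilde p\le\deg p$ such that*

$$
\|\tilde p(\tilde A)b-v\|\le10^4\mu^{-2}\xi,\qquad|\tilde p(0)-p(0)|\le10^4\mu^{-2}\big(\xi+\|E\|\,|p(0)|\big).
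$$

*Proof.* Identities and bounds for derivatives are understood almost everywhere.

*Step 1: a right inverse.* Let $L(z)=Q^*(zI-\tilde A)$ and $\Omega=\{z:\omega(z)>\mu/2\}$. This open set contains all $z$ with $|z|\ge2$. On $\Omega$ we have $\sigma_{\min}(L)\ge\mu/4$. Thus $\ker L$ has dimension one, and $L^\dagger=L^*(LL^*)^{-1}$ satisfies

$$
\|L^\dagger\|\le4/\mu,\qquad\bar\partial L^\dagger=(I-L^\dagger L)\,Q\,(LL^*)^{-1},\qquad\|\bar\partial L^\dagger\|\le16/\mu^2.
$$

Let $\chi(z)=\min\{1,(|z|-2)_+\}$, and define on $\Omega$

$$
R=(1-\chi)L^\dagger+\chi\,(zI-\tilde A)^{-1}Q,
$$

where the second term is zero for $|z|\le2$. Then $LR=I$. Since $L$ is analytic, it follows that $L\,\bar\partial R=0$. We have $|\bar\partial\chi|\le1/2$, and $\|(zI-\tilde A)^{-1}\|\le2$ for $|z|\ge2$. Hence

$$
\|R\|\le4/\mu,\qquad\|\bar\partial R\|\le19/\mu^2,\qquad\bar\partial R=0\ \text{ for }|z|>3.
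$$

*Step 2: a nonanalytic correction.* Let $\psi=\min\{1,(4\omega/\mu-3)_+\}$. This function is supported in $\Omega$, equals one outside $\Lambda_\mu$, and satisfies $|\bar\partial\psi|\le2/\mu$. The vector function

$$
y=d+\psi\,RQ^*Ed
$$

is locally Lipschitz on $\mathbb C$, and $\|y-d\|\le0.004\|d\|$. By (1.2), $Ld=-Q^*v-Q^*Ed$. Therefore

$$
Ly=-Q^*v-(1-\psi)Q^*Ed,\qquad\|Ly\|\le\|v\|+\xi. \tag{2.9}
$$

Moreover,

$$
\bar\partial y=u+(\bar\partial\psi)RQ^*Ed,\qquad u=\psi\,(\bar\partial R)Q^*Ed.
$$

The term containing $\bar\partial\psi$ vanishes outside $\Lambda_\mu$, so its norm is at most $8\mu^{-2}\xi$. The term $u$ vanishes outside $\Omega$ and for $|z|>3$. On $\Omega$ it lies in $\ker L$ and satisfies $\|u\|\le20\mu^{-2}\|E\|\|y\|$.

*Step 3: a scalar factor.* For $z\in\Omega$, let $y_0$ be the orthogonal projection of $y$ onto $\ker L$. By (2.9),

$$
\|y-y_0\|\le t:=4(\|v\|+\xi)/\mu.
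$$

Where $\|y_0\|>t$, we define the scalar $\alpha$ by $u=-\alpha y_0$, which is possible because the kernel is a line. There $|\alpha|\le40\mu^{-2}\|E\|$ and $u+\alpha y=\alpha(y-y_0)$. Everywhere else we put $\alpha=0$; at such points either $u=0$ or $\|y\|\le2t$. In all cases,

$$
\|u+\alpha y\|\le40\mu^{-2}\|E\|\,t\le161\mu^{-2}\xi.
$$

The function $\alpha$ is measurable and vanishes for $|z|>3$. Put $g=\mathcal C\alpha$ and $Y=e^gy$. By (2.8), $|g|\le240\mu^{-2}\|E\|\le1/4$, so that

$$
|e^g|\le2,\qquad|e^g-1|\le480\mu^{-2}\|E\|. \tag{2.10}
$$

The function $Y$ is continuous and belongs to $W^{1,2}_{\rm loc}$. Its derivative $\bar\partial Y=e^g(\bar\partial y+\alpha y)$ vanishes for $|z|>3$, and

$$
\|\bar\partial Y\|\le340\mu^{-2}\xi. \tag{2.11}
$$

*Step 4: the polynomial.* For $|z|>3$ we have $\psi=\chi=1$. Since $QQ^*=I-bb^*$, identity (1.2) gives

$$
(zI-\tilde A)y=(p-b^*Ed)\,b-v.
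$$

Let $\tilde p$ be the polynomial part of the Laurent expansion of $e^g(p-b^*Ed)$ at infinity. Its degree is at most $\deg p$. Put $\tilde d(z)=\tilde p[z,\tilde A]b$. Using (1.2) for $\tilde A$, we obtain

$$
Y(z)=\tilde p(z)(zI-\tilde A)^{-1}b-\frac vz+O(z^{-2})=\tilde d(z)+\frac{\tilde p(\tilde A)b-v}z+O(z^{-2}).
$$

By Weyl's lemma, $Y-\mathcal C(\bar\partial Y)-\tilde d$ is entire. It tends to zero at infinity and so vanishes identically. Comparing the coefficients of $1/z$, and then evaluating at the origin, we deduce from (2.8) and (2.11) that

$$
\|\tilde p(\tilde A)b-v\|=\Big\|\frac1\pi\int\bar\partial Y\,d^2\zeta\Big\|\le3060\mu^{-2}\xi,\qquad\|Y(0)-\tilde d(0)\|\le2040\mu^{-2}\xi.
$$

This proves the first bound. For the second, (1.2) at $z=0$ reads $p(0)b=v-Ad(0)$, and likewise for $\tilde p$. With $\lambda=e^{g(0)}$ it follows that

$$
(\tilde p(0)-\lambda p(0))\,b=(\tilde p(\tilde A)b-v)+(1-\lambda)v+\tilde A\big(Y(0)-\tilde d(0)\big)-\lambda\big(\tilde Ay(0)-Ad(0)\big).
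$$

The definition of $y$ gives $\|\tilde Ay(0)-Ad(0)\|\le6\|Ed(0)\|/\mu$. The right-hand side therefore has norm at most $6000\mu^{-2}\xi$. We conclude by bounding $|(\lambda-1)p(0)|$ with (2.10). ∎

It matters that $\xi$ contains $\|Ed(z)\|$ and not $\|E\|\|d(z)\|$. By (2.7), the large perturbations at the end of a relaxed run act only on small components of $d(z)$. This leads to the main result.

**Theorem 1** (distance between relaxed and exact GMRES). *Let $A$ be nonsingular, let $1\le k\le m$, and assume that (2.2) holds. There is an absolute constant $C$, for instance $C=3\cdot10^6$, such that the following hold for $1\le j\le k$.*

1. *The computed residual satisfies $\|\tilde r_j-r_j\|\le C\,\Gamma_k\delta$.*
2. *If $\|r_{j-1}\|\ge C\,\Gamma_k\delta$, then relaxed GMRES does not break down before step $j$, the iterate $\tilde x_j$ is well defined, and its true residual satisfies*

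$$
\|(b-A\tilde x_j)-r_j\|\le C\,\Gamma_k\delta.
$$

*Proof.* 1. We scale so that $\|A\|=\|b\|=1$. We fix $0<\mu\le1$ and write

$$
G=G_k(\mu),\qquad\sigma=\sigma_{\min}(A)\le1,\qquad\tau=6\cdot10^4\,k^2\mu^{-3}G\,\delta.
$$

Let $\ell$ be the first index in $\{0,\dots,k\}$ with $\rho_\ell<20k\tau$, and let $\ell=k$ if there is none. Put $\tilde\varphi_0=1$ and $w_0=b$. We prove the following two claims by induction on $j=1,\dots,\ell$.

(a) There is a polynomial $\tilde\varphi_j$ of degree at most $j$ such that $w_j=\tilde\varphi_j(\tilde A_j)b$ satisfies

$$
\|w_j-\rho_jv_{j+1}\|\le\tau,\qquad|\tilde\varphi_j(0)-\varphi_j(0)|\le\tau/\rho_{j-1}.
$$

(b) If $\rho_j\ge20k\tau$, there is no breakdown at step $j$, and $\|\tilde r_j-r_j\|\le10k\tau$.

Assume both claims for the indices below $j$. Then step $j$ is performed, and $\tilde\rho_{i-1}\ge\rho_{i-1}/2$ for $i\le j$. With $F=\tilde A_j-A$, condition (2.2) yields

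$$
\|E_i\|\le\frac{2\sigma\delta}{\rho_{i-1}}\quad(i\le j),\qquad\|F\|\le\frac{2k\delta}{\rho_{j-1}}\le10^{-3}\mu^2. \tag{2.12}
$$

We next observe that

$$
\rho_{l-1}|\tilde v_i^*v_l|\le\rho_{i-1}\qquad(1\le i,l\le j). \tag{2.13}
$$

For $l\ge i$ this is the monotonicity of the residual norms. For $l<i$ the vector $w_{l-1}$ is orthogonal to $\tilde v_i$, so by (a) the left-hand side is at most $\tau\le\rho_{i-1}$.

Let $d(z)=\varphi_j[z,A]b$ and $z\in\Lambda_\mu\cup\{0\}$. By the definition of $G$ and Lemma 2, $\gamma_k(z)\le G$. Thus (2.7) and (2.13) give $|\tilde v_i^*d(z)|\le kG\rho_{i-1}/\sigma$, and

$$
\|Fd(z)\|\le\sum_{i=1}^j\|E_i\|\,|\tilde v_i^*d(z)|\le2k^2G\delta.
$$

We apply Lemma 3 to $p=\varphi_j$ and $E=F$. By (2.6) and (2.12),

$$
\xi\le\frac{4k^2G\delta}\mu,\qquad\xi+\|F\|\,|\varphi_j(0)|\le\frac{6k^2G\delta}{\mu\,\rho_{j-1}},
$$

which proves (a).

To prove (b), put $\theta=k\tau/\rho_j\le1/20$ and $U=[w_0/\rho_0,\dots,w_j/\rho_j]$. By (a), $\|U-V_{j+1}\|\le\theta$. Hence $U$ has full rank, there is no breakdown at step $j$, and $\tilde\varphi_0,\dots,\tilde\varphi_j$ span the polynomials of degree at most $j$.

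Let $f$ and $\tilde f$ be the vectors with entries $\overline{\varphi_i(0)}/\rho_i$ and $\overline{\tilde\varphi_i(0)}/\rho_i$, for $0\le i\le j$. The residual $\tilde r_j$ is the shortest vector $Ua$ with $\tilde f^*a=1$, and $r_j$ is the shortest vector $V_{j+1}a$ with $f^*a=1$. Consequently,

$$
r_j=\frac s{\|s\|^2},\quad s=V_{j+1}f,\qquad\qquad\tilde r_j=\frac{\tilde s}{\|\tilde s\|^2},\quad\tilde s=U(U^*U)^{-1}\tilde f.
$$

In particular $\|f\|=\|s\|=1/\rho_j$, and (a) gives $\|\tilde f-f\|\le k\tau/\rho_j^2=\theta\|f\|$. The singular values of $U$ lie in $[1-\theta,1+\theta]$, so $\|U(U^*U)^{-1}-U\|\le2.1\,\theta$. It follows that

$$
\|\tilde s-s\|\le\big(3.1\,\theta(1+\theta)+\theta\big)\|s\|\le5\theta\|s\|,
$$

and therefore

$$
\|\tilde r_j-r_j\|=\frac{\|\tilde s-s\|}{\|s\|\|\tilde s\|}\le\frac{5\theta}{1-5\theta}\,\rho_j\le10k\tau.
$$

This completes the induction.

It remains to treat $j\ge\ell$ when $\rho_\ell<20k\tau$. We claim that $\tilde\rho_\ell\le23k\tau$. This is clear if $\ell=0$. Otherwise, write $p_\ell=\sum_{i\le\ell}a_i\varphi_i$ with $|a_i|\le1$, as in Lemma 1, and set $q=\sum_{i\le\ell}a_i\tilde\varphi_i$. By (a),

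$$
\|q(\tilde A_\ell)b\|\le\rho_\ell+k\tau\le21k\tau,\qquad|q(0)-1|\le k\tau/\rho_{\ell-1}\le1/20.
$$

The polynomial $q/q(0)$ proves the claim. By monotonicity, $\|\tilde r_j-r_j\|\le\tilde\rho_\ell+\rho_\ell\le43k\tau$ for $j\ge\ell$. Taking the infimum over $\mu$, we obtain slightly more than statement 1:

$$
\|\tilde r_j-r_j\|\le(C-2)\,\Gamma_k\delta\qquad(0\le j\le k). \tag{2.14}
$$

2. By (2.14), $\tilde\rho_{j-1}\ge2\Gamma_k\delta\ge2k\delta$. Condition (2.2) then gives $\|\tilde A_i-A\|\le\sigma/2$, and hence $\sigma_{\min}(\tilde A_i)\ge\sigma/2$, for every step $i\le j$ that is performed. A breakdown at a step $i<j$ would therefore give $\tilde r_i=0$, which contradicts $\tilde\rho_{j-1}>0$. By (2.3), the residual gap at step $j$ is at most $2k\delta\le2\Gamma_k\delta$. Adding (2.14) concludes the proof. ∎

*Remark 1.* The level $\mu$ appears only in the analysis. Theorem 1 applies to the strategies of [8] as they stand. For the strategy associated with $\eta_b$, it shows that the two histories agree to within $C\Gamma_k\varepsilon_g/n$ until that level is reached.

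We now give the tolerances under which no step is lost.

**Theorem 2** (no delay for $\eta_b$). *Let $0<\varepsilon<1$ and $0<\theta\le1$, and let $\ell$ be the first step at which exact GMRES satisfies $\eta_b(x_\ell)\le\varepsilon$. If (2.2) holds with $\delta\le\theta\varepsilon\|b\|/(C\Gamma_\ell)$, then*

$$
|\eta_b(\tilde x_j)-\eta_b(x_j)|\le\theta\varepsilon\qquad(1\le j\le\ell).
$$

*In particular, $\eta_b(\tilde x_\ell)\le(1+\theta)\varepsilon$.*

*Proof.* For $j\le\ell$ we have $\rho_{j-1}>\varepsilon\|b\|\ge C\Gamma_\ell\delta$, so the second statement of Theorem 1 applies. ∎

As in [8], the criterion $\eta_{A,b}$ allows larger perturbations when the solution is large.

**Theorem 3** (no delay for $\eta_{A,b}$). *Let $0<\varepsilon<1$, $\varepsilon\kappa(A)\le1$, and $0<\theta\le1/2$. Let $\ell$ be the first step at which exact GMRES satisfies $\eta_{A,b}(x_\ell)\le\varepsilon$. If (2.2) holds with*

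$$
\delta\le\frac{\theta\varepsilon\,(\|A\|\|x^\star\|+\|b\|)}{2C\,\Gamma_\ell},
$$

*then $\eta_{A,b}(\tilde x_\ell)\le(1+4\theta)\varepsilon$.*

*Proof.* Let $D(x)=\|A\|\|x\|+\|b\|$. Since $\kappa(A)\le1/\varepsilon$, we have

$$
|D(x)-D(x')|\le\|A(x-x')\|/\varepsilon.
$$

From $\rho_{\ell-1}>\varepsilon D(x_{\ell-1})$ we get $D(x^\star)<2\rho_{\ell-1}/\varepsilon$, and so $\rho_{\ell-1}\ge C\Gamma_\ell\delta$. From $\rho_\ell\le\varepsilon D(x_\ell)$ we get $D(x^\star)\le2D(x_\ell)$. Theorem 1 now gives $\|A(\tilde x_\ell-x_\ell)\|\le\theta\varepsilon D(x_\ell)$. Therefore

$$
\|b-A\tilde x_\ell\|\le(1+\theta)\varepsilon D(x_\ell),\qquad D(\tilde x_\ell)\ge(1-\theta)D(x_\ell).
$$

The result follows from $(1+\theta)/(1-\theta)\le1+4\theta$. ∎

*Remark 2.* A rule of the type proposed in [3], namely $\|E_j\|\le\varepsilon_0\|A\|\|b\|/\|\tilde r_{j-1}\|$, uses neither $\sigma_{\min}(A)$ nor $\|x^\star\|$. It is (2.2) with $\delta=\varepsilon_0\nu\|A\|\|x^\star\|$, where $\nu=\|A^{-1}\|\|b\|/\|x^\star\|$. It meets the condition on $\delta$ in Theorem 3 whenever $\varepsilon\ge2C\Gamma_\ell\,\nu\varepsilon_0/\theta$. The number $\nu$ is moderate if $b$ has a substantial component along the last left singular vector of $A$.

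### 2.3. Problems with polynomial amplification

The amplification factor is moderate if the hidden modes lie where the growth is bounded, or if there are none. The next theorem gives instances of both situations. Its first two statements do not involve $n$ and allow multiple and defective eigenvalues.

**Theorem 4** (bounds on the amplification factor). *The following hold for all $k\le m$.*

1. *If $\Delta=\operatorname{dist}(0,W(A))-\operatorname{diam}W(A)$ is positive, then $\Gamma_k\le(k\|A\|/\Delta)^3$ for every $b$.*
2. *Suppose that at most $q$ singular values of $A-I$ exceed $1/3$, and that $\Lambda_\mu\subset\{z:|z-1|\le1/3\}$ for some $0<\mu\le1$. Then $\Gamma_k\le(k/\mu)^3\,(3\kappa(A))^q$.*
3. *Let $A_0$ and $b$ be arbitrary, and let $A=A_0+sZ$, where $s>0$ and $Z$ has independent standard complex Gaussian entries. For $a>0$ and $0<\mu\le1$,*

$$
\mathbb P\big(\|A\|\le a\ \text{ and }\ \Gamma_k>(k/\mu)^3\text{ for some }k\big)\le72\,n^3\mu^2(a/s)^4.
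$$

*Proof.* 1. Take $\mu=\Delta/\|A\|\le1$. A point $z\in\Lambda_\mu$ is within $\Delta$ of $W(A)$. For all $\theta\in W(A)$ we thus have $|z-\theta|\le\Delta+\operatorname{diam}W(A)\le|\theta|$. Lemma 2 gives $G_k(\mu)=1$.

2. Let $z\in\Lambda_\mu$. For $l>q$, Weyl's inequalities give $\sigma_l(zI-A)\le2/3$ and $\sigma_l(A^{-1})\le3/2$. Since $|z|\le2\|A\|$, each of the remaining factors in the third statement of Lemma 2 is at most $3\kappa(A)$.

3. Fix $z$ and $t>0$. The $n-1$ rows of $Q^*(zI-A)$ are independent Gaussian vectors of $\mathbb C^n$ with covariance $s^2I$. If $\omega(z)\le2t$, one of them is within $2t\sqrt n$ of the span of the others. That span has codimension at least two. The projection of the row onto a two-dimensional subspace orthogonal to the span has density at most $(\pi s^2)^{-2}$. Summing over the rows, we get

$$
\mathbb P(\omega(z)\le2t)\le n\cdot\frac{\pi^2(2t\sqrt n)^4/2}{\pi^2s^4}=\frac{8n^3t^4}{s^4}.
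$$

Now take $t=\mu a$. The set $\{z:|z|\le3a,\ \omega(z)\le2t\}$ has expected area at most $72\pi a^2n^3t^4/s^4$. If $\|A\|\le a$ and $\Lambda_\mu$ is not empty, this set contains a disk of radius $t$, because $\omega$ is 1-Lipschitz. By Markov's inequality, this event has probability at most $72n^3\mu^2(a/s)^4$. When $\Lambda_\mu$ is empty, $\Gamma_k\le(k/\mu)^3$ for all $k$. ∎

The second statement is suited to integral equations of the second kind. Its hypothesis on $\Lambda_\mu$ holds for small enough $\mu$ if no eigenvalue with $|z-1|\ge1/3$ has a left eigenvector orthogonal to $b$. Nothing is assumed about the eigenvalues inside the cluster.

The third statement shows that exponential amplification is rare near every problem. For most matrices of the ensemble, a safety factor polynomial in $n$ and $a/s$ prevents any delay. This holds for all admissible errors at once, including those chosen with knowledge of $A$.

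### 2.4. Behavior in the presence of hidden modes

For an exactly hidden mode, the growth factor cannot be removed from (1.1). A single inexact product is enough to reveal it.

**Theorem 5** (necessity of the growth factor). *Let $z\in\Lambda_0$ and $1\le k\le m$. For every $\delta>0$ there is a run satisfying (2.2), with only one inexact product, such that*

$$
\liminf_{\delta\to0}\ \frac1\delta\max_{j\le k}\|\tilde r_j-r_j\|\ \ge\ \frac12\,\gamma_k(z)\min_{1\le j\le k}c_j.
$$

*Proof.* Let $w\perp b$ be a unit vector with $w^*A=zw^*$. Fix $i\le k$ and take $E_i=t\,wv_i^*$ with $t=\sigma_{\min}(A)\delta/\rho_{i-1}$, all other products being exact. This run satisfies (2.2), and it is exact GMRES for $\tilde A=A+t\,wv_i^*$. Multiplying (1.2) for $\tilde A$ by $w^*$ gives, for every polynomial $p$,

$$
w^*p(\tilde A)b=t\,v_i^*p[z,\tilde A]b. \tag{2.15}
$$

For $j\le m$ the vectors $Ab,\dots,A^jb$ are independent, so the $j$th GMRES polynomial of $\tilde A$ tends to $p_j$ as $t\to0$. Since $w^*r_j=0$, we obtain

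$$
\lim_{\delta\to0}\frac{|w^*(\tilde r_j-r_j)|}\delta=\frac{\sigma_{\min}(A)}{\rho_{i-1}}\,\big|v_i^*p_j[z,A]b\big|. \tag{2.16}
$$

Choose $i\le j$ attaining the maximum in (2.4). By (2.6) and (2.7), $c_j\gamma_k(z)$ is at most the sum of the limits (2.16) for $j$ and $j-1$. ∎

*Sharpness of the field-of-values condition.* Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_k,z)$ with $1=\lambda_1<\dots<\lambda_k\le1+h<z$, and let $b=(1,\dots,1,0)^T/\sqrt k$. Exact GMRES terminates at step $k$ with $p_k(\zeta)=\prod_l(1-\zeta/\lambda_l)$. Taking $i=1$ and $j=k$ in (2.16), we find

$$
\liminf_{\delta\to0}\frac{\|\tilde r_k\|}\delta\ge\frac{|p_k(z)|}k\sum_{l=1}^k\frac1{z-\lambda_l}\ge\frac1{z-1}\Big(\frac z{1+h}-1\Big)^k.
$$

For any $z>2$ and small $h$, this grows exponentially with $k$. Here $\operatorname{diam}W(A)=z-1$ and $\operatorname{dist}(0,W(A))=1$. The condition $\operatorname{diam}W(A)<\operatorname{dist}(0,W(A))$ in Theorem 4 therefore cannot be weakened by any constant factor. For Hermitian positive definite matrices with a given condition number $\kappa$, the amplification is polynomial in $k$ for all matrices and right-hand sides if $\kappa<2$, and it can be exponential if $\kappa>2$.

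*Remark 3.* Take $z=3/2$ and $h=1/10$ in this example. Theorem 4 gives $\Gamma_k\le27k^3$. Yet by (2.15) and (2.7), a perturbation of norm $t$ in the first product moves $v_{j+1}$, for $j<k$, by at least

$$
\frac{|\det(zI-H_{2:j})|}{h_{21}\cdots h_{j+1,j}}\,t\ \ge\ 4^j\,t
$$

to first order in $t$. The agreement of the histories thus does not require a well-conditioned Arnoldi process.

*The Grcar matrix.* Let $A$ have $-1$ on the subdiagonal and $1$ on the diagonal and the first three superdiagonals, and let $b=e_1$. Up to signs, the Arnoldi vectors are the coordinate vectors, and $h_{j+1,j}=1$. Expansion along the last column shows that the leading minors $D_l(z)$ of $A-zI$ are the Taylor coefficients of $1/f_z$, where

$$
f_z(\zeta)=1-(1-z)\zeta-\zeta^2-\zeta^3-\zeta^4.
$$

We have $0<D_l(0)\le2^l$, and (2.1) gives $\rho_k^{-2}=\sum_{l\le k}D_l(0)^2$. Hence $\rho_k\ge2^{-k-1}$.

For $z=2.9$, the polynomial $f_z$ has one zero in $(-0.46,0)$ and another in $(0,1)$. For each of these zeros, the vector $(1,\zeta,\dots,\zeta^{n-1})^T$ is annihilated by rows $2,\dots,n-3$ of $A-zI$. The pencil $Q^*(zI-A)$ is therefore exponentially small in $n$ on a subspace of dimension two, and so is $\omega(z)$. Moreover, $\limsup_l|D_l(z)|^{1/l}\ge1/0.46$. For infinitely many $k$ and all $n>k$, it follows that

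$$
\gamma_k(z)\ge\sigma_{\min}(A)\,\rho_k\,|D_{k-1}(z)|\ge\sigma_{\min}(A)\cdot1.08^k.
$$

This family therefore has the feature singled out by (1.1): a hidden mode at which the recurrence grows exponentially faster than the residual decreases. The mode is only approximately hidden, so this calculation is consistent with the delay reported in [8] but does not prove it.

## 3. Flexible GMRES with a relaxed preconditioner

We now assume that the products by $A$ are exact and that a nonsingular right preconditioner $M$ is applied inexactly. Step $j$ computes a vector $z_j$ with $Mz_j=\tilde v_j+f_j$. Flexible GMRES [13] stores these vectors and takes its iterate $x_j^F$ in their span. Its termination is proved in [8]. Geometric convergence is proved in [10] when the field of values of $AM^{-1}$ excludes the origin. The next result compares it with the exactly preconditioned method without such a hypothesis.

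**Theorem 6** (distance between flexible and preconditioned GMRES). *Let $B=AM^{-1}$, and let $r_j$, $m$, and $\Gamma_k$ refer to exact GMRES for $B$ and $b$, with $k\le m$. If*

$$
\|f_j\|\le\frac{\delta}{\kappa(B)\,\|b-Ax_{j-1}^F\|}
$$

*at every step, then $\|(b-Ax_j^F)-r_j\|\le C\,\Gamma_k\delta$ for all $j\le k$.*

*Proof.* As noted in [8], $Az_j=(B+E_j)\tilde v_j$ with $E_j=Bf_j\tilde v_j^*$. Flexible GMRES thus builds an inexact Arnoldi relation for $B$, and its true residual equals the computed residual $\tilde r_j$. Since $\|E_j\|\le\|B\|\|f_j\|$, condition (2.2) holds for $B$. The first statement of Theorem 1 gives the result. ∎

## 4. Conclusion

The residual gap of relaxed GMRES is governed by the behavior of the Arnoldi recurrence at the origin. We have shown that the distance to exact GMRES is bounded in terms of its behavior at the hidden modes. Growth anywhere else is absorbed by a change of polynomial, however large that growth may be. This yields convergence in backward error at the same step as the exact method, under a safety factor that is polynomial for the three classes of section 2.3.

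Some questions remain open. The factor $\Gamma_k$ is not a byproduct of the algorithm, and a cheap estimate of it would be needed to choose $\delta$ in practice. The lower bound covers only exactly hidden modes and degenerates when GMRES stagnates. Finally, when $\Gamma_k$ is exponentially large, our results do not say how many additional steps are needed.

## References

[1] K. Astala, T. Iwaniec, and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, Princeton, NJ, 2009.

[2] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[3] A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: A relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 660–678.

[4] J.-F. Carpraux, S. K. Godunov, and S. V. Kuznetsov, *Condition number of the Krylov bases and subspaces*, Linear Algebra Appl., 248 (1996), pp. 137–160.

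[5] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

[6] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, arXiv:2302.14842, 2023.

[7] R. Eising, *Between controllable and uncontrollable*, Systems Control Lett., 4 (1984), pp. 263–264.

[8] L. Giraud, S. Gratton, and J. Langou, *Convergence in backward error of relaxed GMRES*, SIAM J. Sci. Comput., 29 (2007), pp. 710–728.

[9] S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. Toint, *Exploiting variable precision in GMRES*, arXiv:1907.10550, 2019.

[10] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[11] L. Hörmander, *Generators for some rings of analytic functions*, Bull. Amer. Math. Soc., 73 (1967), pp. 943–949.

[12] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

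[13] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[14] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[15] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

[16] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.

[17] V. Simoncini and D. B. Szyld, *On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods*, SIAM Rev., 47 (2005), pp. 247–272.

[18] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 125–153.

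[19] I. N. Vekua, *Generalized Analytic Functions*, Pergamon Press, Oxford, 1962.

[20] T. G. Wright and L. N. Trefethen, *Pseudospectra of rectangular matrices*, IMA J. Numer. Anal., 22 (2002), pp. 501–519.

[21] J.-P. M. Zemke, *Abstract perturbed Krylov methods*, Linear Algebra Appl., 424 (2007), pp. 405–434.
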